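# A Trichotomy for Simulacral Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash simulacrum consists of payoff parameters and an equilibrium that reproduce possibly lossy observations of play. We ask which observation functions allow a simulacrum to be found efficiently. We answer this for every per-period observation function in finite Markov games with action-independent transitions. Deciding whether an exact simulacrum exists is in P, NP-complete, or $\exists\mathbb R$-complete, according to an explicit condition on the strategy profiles that the observer confuses. The tractable cases are those in which the observer identifies the mixed profile or learns nothing about it. We also determine the least exploitability attainable in polynomial time. Unless the observation function is constant, it lies between $\eta/24$ and $2n\eta$, where $n$ is the number of players and $\eta$ is the largest distance between two indistinguishable profiles.

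## 1 Introduction

**Inverse game theory** seeks payoffs under which observed behavior is an equilibrium. When the strategies are known and payoffs are affine in the unknown parameters, this is a convex problem. Often, however, an observer sees only a trace of the players' actions. A market reports total output, an auction reports the winning bid, and a platform removes names from its logs.

Goktas et al. (2024) formalize this situation as **simulacral learning**. Play passes through an **observation function** $\rho$, and the goal is a **Nash simulacrum**: parameters, together with an equilibrium of the resulting game, that reproduce what was observed. Their algorithm finds a stationary point of a min-max objective, and they attribute the lack of a global guarantee to the difficulty of computing equilibria.

This leaves the role of $\rho$ unexamined. Suppose that equilibria are easy to compute from parameters, and parameters are easy to compute from equilibria. *How much can the observer fail to see before simulacra become hard to find?*

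**Contributions.** We fix the players, their action sets, and $\rho$, and let the numbers of states and parameters grow.

First, we classify the exact problem for every $\rho$ (Theorem 3.1 and Table 1). Observing total output, for example, makes it NP-complete. Observing the winning bid makes it $\exists\mathbb R$-complete, already with two bidders and two bids.

Second, we find the sharp threshold $\Gamma(\rho)$ for approximate simulacra. A linear program attains it from polynomially many samples, and improving on it is NP-hard (Theorem 4.1). Up to factors depending only on $n$, the threshold of a nonconstant $\rho$ equals the observer's resolution (Theorem 4.2). A single pair of confusable profiles therefore rules out an approximation scheme, unless all profiles are confusable.

Finally, we compute the threshold exactly for anonymized play and for hidden players (Proposition 5.1).

| $\rho$ as a map on mixed profiles | Exact simulacra | Threshold $\Gamma(\rho)$ |
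|---|---|---|
| Injective or constant | P | $0$ |
| Finite-to-one, not injective | NP-complete | in $[\eta/24,\,2n\eta]$ |
| Nonconstant, with an infinite fiber | $\exists\mathbb R$-complete | in $[\eta/24,\,2n\eta]$ |

*Table 1: The classification when each player's opponents have at least three joint actions. Theorem 3.1 also covers the remaining game forms.*

Our lower bounds apply a fortiori to general Markov games. Our upper bounds assume action-independent transitions, and the degrees of their polynomials may depend on $\rho$. Proofs and related work appear in the appendix.

## 2 Preliminaries

**Notation.** We write $\Delta(Y)$ for the distributions on a finite set $Y$, and $\|p-p'\|$ for total variation distance. Functions on $Y$ extend to $\Delta(Y)$ by taking expectations.

**Mathematical Concepts.** The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce in polynomial time to deciding whether a system of integer polynomial equations and inequalities has a real solution. Section 6.1 lists the standard results we use.

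**Normal-form Games.** There are $n\ge1$ players with finite action sets $A_i$, where $|A_i|\ge2$. Let $A=\prod_iA_i$ and $X=\prod_i\Delta(A_i)$. We identify $x\in X$ with its product distribution on $A$. A **stage game** is a point $u\in U=[0,1]^{n\times A}$. The **exploitability** of $x$ is the sum of the players' regrets,
$$\varphi(x;u)=\sum_i\Big[\max_{a_i}u_i(a_i,x_{-i})-u_i(x)\Big].$$
It lies in $[0,n]$, vanishes exactly at Nash equilibria, and is convex and positively homogeneous in $u$. For $u,u'\in U$,
$$|\varphi(x;u)-\varphi(x';u')|\le2n\big(\|x-x'\|+\|u-u'\|_\infty\big).\tag{1}$$

**Dynamic Games.** We consider discounted Markov games with a finite state set $S$ and transitions that do not depend on actions. The normalized state occupancy $\mu$ is then the same under all policies, and we take it to be positive and rational. Every such $\mu$ arises by drawing states independently.

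Parameters range over a rational polytope $\Theta$, given by inequalities. The stage game at $s$ is $r_s(\theta)$, where $r_s:\Theta\to U$ is a rational affine map. With normalized payoffs, a stationary policy profile $\pi\in X^S$ has exploitability $\sum_s\mu(s)\varphi(\pi_s;r_s(\theta))$.

**Observations.** An **observation function** is a rational map $\rho:A\to\Delta(O)$, with $O$ finite. In each period the observer sees the state and a signal drawn from $\rho(a)$. For $q\in\rho(X)$, define the **fiber** and the set of **rationalizing games** by
$$F_q=\{x\in X:\rho(x)=q\},\qquad R_q=\{u\in U:u\text{ has an equilibrium in }F_q\}.$$
We call $\rho$ **identifying** if it is injective on $X$, and **blind** if it is constant. An identifying function may lose information in each period: it could reveal the name and action of just one random player.

An **instance** consists of a game as above and signal laws $(q_s)_{s\in S}$. A pair $(\theta,\pi)\in\Theta\times X^S$ is an **$(\varepsilon,\delta)$-simulacrum** if
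$$\sum_s\mu(s)\varphi(\pi_s;r_s(\theta))\le\varepsilon,\qquad\sum_s\mu(s)\|\rho(\pi_s)-q_s\|\le\delta.$$
It is **exact** if $\varepsilon=\delta=0$. Goktas et al. measure fit by the expected squared distance between independent observations. We compare laws because, with random signals, that expectation is positive even at the true policy.

## 3 Exact Simulacra

In this section the signal laws are known. Fix a finite set $Q\subseteq\rho(X)$ of laws with algebraic coordinates. The problem $\mathrm{Sim}(\rho,Q)$ asks whether an instance with all $q_s\in Q$ has an exact simulacrum.

A **slice** of player $i$ is a set $\Delta(A_i)\times\{y\}$, where the **base** $y$ is a mixed profile of the opponents. Player $i$ is **sheltered** if $|A_{-i}|\le2$. This happens only when $i$ is alone or faces a single opponent with two actions.

A fiber is **tame** if it is covered by finitely many points and finitely many slices of sheltered players. Otherwise it is **wild**. When no player is sheltered, tame simply means finite.

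**Theorem 3.1 (Trichotomy).** *Let $\rho$ be any observation function.*

1. *If $\rho$ is identifying or blind, then $\mathrm{Sim}(\rho,Q)$ is in P for every $Q$.*
2. *Otherwise, if every fiber is tame, then $\mathrm{Sim}(\rho,Q)$ is in NP for every $Q$, and NP-complete for some singleton $Q$.*
3. *In all remaining cases, $\mathrm{Sim}(\rho,Q)$ is in $\exists\mathbb R$ for every $Q$, and $\exists\mathbb R$-complete for some singleton $Q$.*

The idea behind Part 3 is that a wild fiber hides a real number. One incentive constraint can tie this number to a parameter, and a second can multiply it by another parameter. The opponents of a sheltered player supply at most one such constraint, which explains the exception. The main difficulty is that the fiber is not ours to choose, so the games we build must have no unintended equilibrium anywhere in it.

## 4 Approximate Simulacra

We now assume that an exact simulacrum exists and that the learner receives independent samples $(s,o)$, with $s\sim\mu$ and $o\sim q_s$. The last period of each discounted history provides such a sample.

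An exact simulacrum requires $r_s(\theta)\in R_{q_s}$ at every state. If we replace these sets by their convex hulls, the worst exploitability we can incur is
$$\Gamma(\rho)=\sup_{q\in\rho(X)}\ \max_{u\in\operatorname{conv}R_q}\ \min_{x\in F_q}\varphi(x;u).$$

Algorithm 1 discretizes this relaxation. Let $X_\tau$ be the set of profiles whose probabilities are multiples of $1/\lceil\sum_i|A_i|/\tau\rceil$. Every profile is within $\tau$ of $X_\tau$. Call a state **heavy** if $\mu(s)\ge\tau/|S|$.

> **Algorithm 1: Convexified Simulacral Learning**
>
> **Inputs:** the game, empirical signal laws $\hat q_s$, and accuracies $\zeta,\tau$.
>
> 1. For each heavy $s$, let $C_s=\{x\in X_\tau:\|\rho(x)-\hat q_s\|\le2\tau\}$.
> 2. By linear programming, find $\theta\in\Theta$ and, for each heavy $s$, weights $\lambda_s\in\Delta(C_s)$ and arrays $w_{s,x}\in\lambda_s(x)U$ such that
> $$r_s(\theta)=\sum_{x\in C_s}w_{s,x},\qquad\varphi(x;w_{s,x})\le2n\tau\lambda_s(x)\quad(x\in C_s).$$
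> 3. For each heavy $s$, let $\pi_s$ minimize $\varphi(x;r_s(\theta))$ over $x\in X_\tau$ with $\|\rho(x)-\hat q_s\|\le\zeta/2$. Choose the other $\pi_s$ arbitrarily.
>
> **Output:** $(\theta,\pi)$.

**Theorem 4.1 (Sharp Threshold).** *Fix $\rho$.*

1. *For $\zeta,\xi\in(0,1)$ and a suitable $\tau$, Algorithm 1 returns a $(\Gamma(\rho)+\zeta,\zeta)$-simulacrum with probability at least $1-\xi$. Its time and sample complexity are polynomial in the size of the game, $1/\zeta$, and $\log(1/\xi)$.*
2. *For every $0\le\varepsilon<\Gamma(\rho)$, there are $\delta>0$ and an algebraic $q\in\rho(X)$ with the following property. Among instances with all $q_s=q$, it is NP-hard to distinguish those with an exact simulacrum from those with no $(\varepsilon,\delta)$-simulacrum.*

To see when the threshold is positive, define the **resolution**
$$\eta(\rho)=\max\{\|x-x'\|:x,x'\in X,\ \rho(x)=\rho(x')\}.$$

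**Theorem 4.2 (Resolution Bound).** *If $\rho$ is blind, then $\Gamma(\rho)=0$. Otherwise,*
$$\eta(\rho)/24\le\Gamma(\rho)\le2n\,\eta(\rho).$$

**Corollary 4.3.** *The following are equivalent: $\rho$ is identifying or blind; every $R_q$ is convex; $\Gamma(\rho)=0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, these are exactly the $\rho$ for which $(\zeta,\zeta)$-simulacra can be learned in polynomial time for every fixed $\zeta>0$.*

**Remark.** The difficulty is not monotone in information. A blind observer has an easy task, but showing that observer one player's action makes it hard. All our criteria depend only on the fibers, so composing $\rho$ with invertible noise changes none of them.

## 5 Examples

**Proposition 5.1.** *Let $n\ge2$ and $A_i=\{0,\dots,m-1\}$. The following holds, with completeness understood as in Theorem 3.1.*

| Observed | Exact simulacra | $\Gamma(\rho)$ |
|---|---|---|
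| Multiset of actions | NP-complete | $n(1-1/n!)$ if $m\ge n$ |
| Total $\sum_ia_i$ | NP-complete | at least $n-1$ |
| Winning bid $\max_ia_i$ | $\exists\mathbb R$-complete | at least $1/4$ |
| Actions of $k$ fixed players, $1\le k<n$ | NP-complete if $n=m=2$, otherwise $\exists\mathbb R$-complete | $k$ if $m\ge k+2$ |

Exploitability never exceeds $n$, so anonymization leaves almost no room for a nontrivial guarantee. In the last row, the value $k$ is attained by choosing any $\theta$, fixing the visible players' strategies, and solving the game among the hidden players. When $m\ge k+2$, fitting the parameters efficiently therefore gives no better worst-case guarantee than not fitting them.

The threshold can also be arbitrarily small and positive. In a $2\times2$ game with mixing probabilities $p,p'$, fix a rational $t\in(0,1)$. Emit three signals with probabilities $(p+p')/4$, $(p+1-t)p'/4$, and the remainder. The signal law determines exactly the multiset $\{p+1-t,p'\}$. Distinct confusable profiles thus have $p\le t$ and $p'\ge1-t$, and $(0,1)$ is confused with $(t,1-t)$. Hence $t\le\eta\le2t$ and $t/24\le\Gamma\le8t$.

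## 6 Appendix

### 6.1 Additional Preliminaries

We use basic semialgebraic dimension theory and smooth stratification (Bochnak et al., 1998), together with the following results.

- **Transfer** (Tarski–Seidenberg). A nonempty real set defined by a first-order formula with rational coefficients contains an algebraic point.
- **Łojasiewicz inequality** (Bochnak et al., Corollary 2.6.7). Let $f,g\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, with $g=0$ wherever $f=0$. Then $g\le Cf^c$ for some $C,c>0$.
- **Linear programming** over a fixed real number field takes polynomial time (Adler and Beling, 1994).
- **ETR-INV** (Abrahamsen et al., 2022). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $a=1$, $a+b=c$, and $ab=1$ has a solution with all variables in $[1/2,2]$.
- **Label Cover** (Arora et al., 1998; Raz, 1998). For each $\sigma>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. Given a bipartite graph with a map $p_{vw}:\Sigma\to\Sigma'$ on each edge $(v,w)$, distinguish whether some labeling satisfies $p_{vw}(l_v)=l_w$ on all edges, or every labeling satisfies at most a $\sigma$ fraction of them.

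### 6.2 Omitted Proofs

#### Proof of Theorem 3.1

**Upper bounds.** If $\rho$ is blind, Nash's existence theorem gives a simulacrum whenever $\Theta\neq\emptyset$. If $\rho$ is identifying, each $R_q$ is a polytope with algebraic coefficients, so the problem is a linear program over a fixed number field. Membership in $\exists\mathbb R$ is immediate from the definitions.

For membership in NP, we show that $R_q$ is a finite union of polytopes with algebraic coefficients when $F_q$ is tame. We can then guess one polytope per state and solve a linear program.

A point of $F_q$ contributes one polytope. A slice of a sheltered player $i$, with base $y$, meets $F_q$ in a polytope $P\times\{y\}$. By transfer, the finitely many points and bases in the cover can be chosen algebraic. For each $T\subseteq A_i$ with $P\cap\Delta(T)\ne\emptyset$, require every action in $T$ to be a best response to $y$. If $n=1$, this suffices.

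If there is an opponent $j$, with actions $0,1$, put $d(x_i)=u_j(1,x_i)-u_j(0,x_i)$. Also choose vertices $p,p'$ of $P\cap\Delta(T)$. Require $d(p)\ge0$ if $y(1)>0$, and $d(p')\le0$ if $y(0)>0$. Since $d$ is linear, such vertices exist exactly when $y$ is a best response to some point of $P\cap\Delta(T)$. Each of these finitely many choices imposes linear constraints on $u$.

**NP-hardness** follows from Theorems 4.1 and 4.2, whose proofs do not use this theorem.

**$\exists\mathbb R$-hardness.** Suppose that $\rho$ is not blind and has a wild fiber $F=F_q$. Then $n\ge2$. A **segment** of player $i$ is a nondegenerate line segment contained in $F$ and in a slice of $i$. Within each slice, $F$ is cut out by affine equations. Up to renaming players, there are three game forms.

- **(W1)** No player is sheltered. Then $F$ is wild exactly when it is infinite.
- **(W2)** $n=2$ and $|A_1|=2<|A_2|$. Then $F$ is wild exactly when $x_1$ takes infinitely many values on $F$.
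- **(W3)** The game is $2\times2$. Then $F$ is wild exactly when it is infinite and has no segment.

To verify (W3), note that $F$ lies in the zero set of a nonzero bi-affine polynomial. If $F$ has a segment, this polynomial factors into affine functions of $x_1$ and of $x_2$, so two slices cover $F$. If $F$ has no segment, each slice contains at most one of its points.

A semialgebraic set is infinite exactly when it has a non-isolated point. Wildness is thus a first-order property of $q$, and we may take $q$ algebraic.

Say that $F$ **multiplies** if there are nondegenerate closed rational intervals $J,J'$ and an instance with all laws equal to $q$ such that the following holds. Three coordinates $(t,v,z)$ of the parameter range, over the exact simulacra, through exactly the set $\{(t,v,tv):t\in J,\ v\in J'\}$.

If $F$ multiplies, ETR-INV reduces to $\mathrm{Sim}(\rho,\{q\})$. Put the ranges and linear equations into $\Theta$. For each equation $ab=1$, take a fresh copy of the multiplying instance. Tie $t$ to $a$ and $v$ to $b$ by affine bijections from $[1/2,2]$ onto $J$ and $J'$. Then $tv=c\,ab+L(a,b)$ for some $c\ne0$ and affine $L$, and we impose $z=c+L(a,b)$.

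The next three lemmas show that $F$ multiplies. We allow arbitrary bounded payoffs, since they can be rescaled into $[0,1]$. We can also forbid any action by making it strictly dominated.

**Lemma 6.1.** *If an unsheltered player has a segment whose base is supported on at most two action profiles, then $F$ multiplies.*

*Proof.* Let the player be 1, and let $y$ be the base. We will choose a rational function $h:A_1\to\mathbb Q$ that is nonconstant on the segment, and a nondegenerate closed rational interval $J$ in the interior of the segment's image under $h$. For $j=1,2$, introduce parameters $v_j\in[1,2]$ and $z_j\in v_jJ$, and set
$$\ell_j(a_1)=v_jh(a_1)-z_j,\qquad\alpha_j=z_j/v_j.$$
We build a game that has an equilibrium in $F$, for some value of any auxiliary parameter, exactly when $\alpha_1\le\alpha_2$. Two copies, comparing the pairs $(v,z)$ and $(1,t)$ in both orders, then enforce $z=tv$.

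*Case 1: player 1 has a segment with a pure base $y$.* Since $\rho$ is not blind, some pure profile $b$ lies outside $F$. We may assume $b_{-1}\ne y$. Indeed, if every such $b$ has $b_{-1}=y$, then the slice over any other pure base lies entirely in $F$, and we use that base. Say $b_2\ne y_2$. Choose $J$ to avoid $h(b_1)$, and change the signs of $h$ and $J$ if necessary so that $h(b_1)>\max J$.

Choose a **test action** $c$. If $n\ge3$, it is an action of player 3 other than $y_3$. If $n=2$, it is an action of player 2 other than $y_2$ and $b_2$, which exists because player 1 is unsheltered. Define payoffs as follows.

- Player 1 receives $\mathbf 1\{a_1=b_1,\ a_{-1}\ne y\}$.
- Player 2 receives $0$ from $y_2$, $\ell_2$ from $b_2$, $-\ell_1$ from the test action if she owns it, and $-1$ otherwise.
- A player $j\ge3$ receives $\mathbf 1\{a_j=b_j\}$ when $a_2=b_2$. When $a_2\ne b_2$, she receives $0$ from $y_j$, $-\ell_1$ from the test action if she owns it, and $-1$ otherwise.

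A profile $(x_1,y)$ is an equilibrium exactly when $\alpha_1\le h(x_1)\le\alpha_2$. If $\alpha_1\le\alpha_2$, the segment contains such a profile. In any equilibrium with $x_{-1}\ne y$, player 1 plays $b_1$. Then $\ell_1,\ell_2>0$, so player 2 plays $b_2$, and every other player $j$ plays $b_j$. This equilibrium is $b\notin F$.

*Case 2: player 1 has no segment with a pure base.* We may assume that in $y$, player 2 mixes actions $0$ and $1$ and all other opponents are pure. Only finitely many points of $F$ have pure $x_{-1}$. Choose $J$ to avoid their values of $h(x_1)$. By compactness, there is a rational $\kappa\in(0,1/2)$ such that
$$x\in F,\ h(x_1)\in J\quad\Longrightarrow\quad\|x_{-1}-a_{-1}\|>\kappa\ \text{ for every pure }a_{-1}.\tag{2}$$
In particular, $p=y_2(1)$ lies in $(\kappa,1-\kappa)$.

Let the test action $c$ be an action of player 3 other than $y_3$ if $n\ge3$, and a third action of player 2 if $n=2$. Forbid all actions of players $j\ge2$ except $c$ and those used in $y$. Action $1$ of player 2 pays $\ell_1$, the test action pays $\ell_2$, and the opponents' other permitted actions pay $0$. Player 1 receives $h(a_1)g(a_{-1})$, where
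$$g=\begin{cases}1&\text{if }a_2=0,\\-w&\text{if }a_2\ne0\text{ and }c\text{ is not played},\\-(1-\kappa)/\kappa&\text{if }a_2\ne0\text{ and }c\text{ is played},\end{cases}$$
and $w\in[\kappa,1/\kappa]$ is an auxiliary parameter.

If $\alpha_1\le\alpha_2$, take $w=(1-p)/p$. The point of the segment with $h(x_1)=\alpha_1$ is then an equilibrium.

Now let $\alpha_1>\alpha_2$, and let $x$ be an equilibrium for any $w$. If $g(x_{-1})>0$, player 1 maximizes $h$, so player 2 avoids $0$ and $g(x_{-1})<0$. If $g(x_{-1})<0$, player 1 minimizes $h$, so player 2 plays $0$ and $g(x_{-1})>0$. Hence $g(x_{-1})=0$, and so $0<x_2(0)<1$.

If $n\ge3$, player 2's indifference gives $h(x_1)=\alpha_1$, so player 3 plays $c$ surely. If $n=2$, it gives $h(x_1)=\alpha_2$, so action $1$ is unused. In both cases, $g(x_{-1})=0$ forces $x_2(0)=1-\kappa$. By (2), $x\notin F$. ∎

For the remaining fibers, we restrict play to a product $B=\prod_iB_i$ of nonempty subsets $B_i\subseteq A_i$. Let $F_B$ be the set of points of $F$ supported in $B$. Such a point is **interior** if its support is $B$, and is a **boundary point** otherwise.

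Normalize games on $B$ so that one reference action of each player pays zero. Call each other pair $e=(i,a_i)$, with $a_i\in B_i$, a **slot**. A game is then a tuple $E=(E_e)$, where the payoff $E_e$ is an arbitrary function on $B_{-i}$. An interior profile $x$ is an equilibrium exactly when $E(x)=0$.

A **probe** consists of $B$, an interior point $x^*\in F_B$, a game $E$, and a slot $e_0$ such that:

- **(P1)** Near $x^*$, the set $F_B$ is a $C^1$ manifold, with tangent space $T$ at $x^*$.
- **(P2)** $x^*$ is an equilibrium of $E$, and the only one in $F_B$.
- **(P3)** On $T$, the differential $dE_{e_0}$ is nonzero and $(dE_e)_{e\ne e_0}$ is injective.

**Lemma 6.2.** *If a probe exists, then $F$ multiplies.*

*Proof.* There is a relatively open neighborhood $N$ of $x^*$ in $F_B$, consisting of interior points, on which $(E'_e)_{e\ne e_0}$ is injective for all games $E'$ near $E$. This holds because, in a small convex coordinate chart, the derivative stays uniformly close to a fixed injective linear map. By (P2) and compactness, games near $E$ also have no equilibrium in $F_B\setminus N$. Let $\mathcal N$ be a neighborhood of $E$ in which both statements hold.

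For a rational game $\tilde E$, let $G(w,v,z)$ pay $\tilde E_e-w_e$ in each slot $e\ne e_0$, and $v\tilde E_{e_0}-z$ in slot $e_0$. Choose a small rational $\epsilon\in(0,1)$, and then $\tilde E$ close to $E$, so that:

- $G(w,v,z)\in\mathcal N$ whenever $\|w\|_\infty,|v-1|,|z|\le\epsilon$;
- $\|\tilde E(x^*)\|_\infty<\epsilon/2$, and $d\tilde E_{e_0}\ne0$ on $T$.

The image of $\{x\in N:\|\tilde E(x)\|_\infty<\epsilon/2\}$ under $\tilde E_{e_0}$ contains a nondegenerate closed rational interval $J$. Use two states, with games $G(w,v,z)$ and $G(w,1,t)$, where $t\in J$ and $w,v,z$ have the ranges above.

Suppose that these games have equilibria $x,x'\in F$. Both lie in $N$, and $\tilde E_e(x)=w_e=\tilde E_e(x')$ for all $e\ne e_0$. Thus $x=x'$, and slot $e_0$ gives $z=v\tilde E_{e_0}(x)=vt$.

Conversely, given $t\in J$ and $|v-1|\le\epsilon$, choose $x\in N$ with $\tilde E_{e_0}(x)=t$ and $\|\tilde E(x)\|_\infty<\epsilon/2$. The values $w_e=\tilde E_e(x)$ and $z=vt$ are in range, and $x$ is an equilibrium of both games. ∎

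**Lemma 6.3.** *If the hypothesis of Lemma 6.1 fails, then a probe exists.*

*Proof. Form (W2).* Identify $x_1$ with $t\in[0,1]$. Let $B_1=A_1$, and choose $B_2$ minimal such that $t$ takes infinitely many values on $F_B$. For all but finitely many $t$, the set $\{x_2:(t,x_2)\in F_B\}$ misses the boundary of $\Delta(B_2)$. Being cut out by affine equations, it then has at most one point. So over some open interval, $F_B$ is a $C^1$ curve $(t,y(t))$ of interior points.

If $|B_2|\ge3$, choose any $t^*$ in this interval. Otherwise $y$ is nonconstant, because Lemma 6.1 does not apply. In that case $|B_2|=2$, and we choose $t^*$ with $y'(t^*)\ne0$.

Take an injective $g:B_2\to\mathbb R$ with mean zero under $y(t^*)$. Consider the zero-sum game in which player 2 receives $(t-t^*)g(a_2)$. Since $g$ takes both signs, all equilibria have $t=t^*$. Thus $x^*=(t^*,y(t^*))$ satisfies (P2). Every slot of player 2 has nonzero derivative along the curve, and so does the slot of player 1 when $|B_2|=2$. There are at least two such slots, which gives (P3).

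*Forms (W1) and (W3).* Choose $B$ minimal such that $F_B$ is infinite, and let $k=\dim F_B\ge1$. Then $F_B$ has finitely many boundary points. If a slice meets $F_B$ in more than one point, the intersection is a polytope whose relative boundary consists of such points. It is therefore a segment, and there are only finitely many of these maximal segments.

Call a slot of player $j$ **good** at $x^*$ if $x^*$ is the only point of $F_B$ in the slice of $j$ through $x^*$, and the projection $x\mapsto x_{-j}$ has injective differential on $T$. We claim that some interior $x^*$ satisfies (P1) with $\dim T=k$ and has at least $k+1$ good slots. We also claim that at least two players have $|B_i|\ge2$.

Suppose first that infinitely many points of $F_B$ lie on none of its segments. The interior ones form a relatively open set of dimension $k$, on which all projections $x\mapsto x_{-j}$ are injective. This set contains a relatively open $C^1$ manifold of dimension $k$. By the constant rank theorem, we can choose $x^*$ in it where all the projections are immersions. All $D=\sum_i(|B_i|-1)$ slots are then good. Moreover, $1\le k\le D-(|B_j|-1)$ for every $j$. Hence at least two players have $|B_i|\ge2$, and $D\ge k+1$.

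Otherwise $F_B$ is a finite union of points and segments, so $k=1$ and the form is (W1). Choose an interior $x^*$ in the relative interior of one maximal segment, say of player $i$, and on no other. Since Lemma 6.1 does not apply, $|B_{-i}|\ge3$. So the opponents of $i$ have at least two slots, all of them good. This proves the claims.

Let $L$ be the vector space of games with $E(x^*)=0$. Each of the following sets has dimension less than $\dim L$.

1. *Games with $E(x)=0$ for some $x\in F_B\setminus\{x^*\}$.* For each such $x$, the good slots impose at least $k+1$ independent linear conditions on $L$, while $x$ ranges over a set of dimension at most $k$.
2. *Games in which a non-pure boundary point $x$ of $F_B$ is an equilibrium.* There are finitely many such points. At each, some player $i$ mixes and has $x_{-i}\ne x^*_{-i}$. Indeed, if a mixing player has $x_{-i}=x^*_{-i}$, then any other player with $|B_j|\ge2$ qualifies. That player's indifference is a nontrivial linear condition on $L$.
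3. *Games violating (P3) for a fixed good slot $e_0$.* The differentials of the good slots can be prescribed independently as arbitrary linear functionals on $T$. Generically, $k$ of them other than $e_0$ form a basis, and $dE_{e_0}\neq0$.

Finally, the games in $L$ with no pure equilibrium form a nonempty open set. For an example, take two players $i,j$ with at least two actions in $B$. Choose nowhere-zero functions $f$ on $B_i$ and $g$ on $B_j$ with mean zero under $x^*$. Let these players play the zero-sum game $f(a_i)g(a_j)$, and pay everyone else zero. At any pure profile, the loser can reverse the sign.

Any game in this open set and outside the three exceptional sets gives a probe. ∎

Lemmas 6.1–6.3 complete the proof of Theorem 3.1. ∎

#### Proof of Theorem 4.1

**Part 1.** Let $Z=\{(q,u):q\in\rho(X),\ u\in\operatorname{conv}R_q\}$. By Carathéodory's theorem, $Z$ is compact and semialgebraic. Let $M=n|A|+1$. On tuples $(q,\lambda,(x^j,u^j)_{j\le M})$ with $q\in\Delta(O)$, $\lambda\in\Delta(\{1,\dots,M\})$, $x^j\in X$ and $u^j\in U$, define
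$$f=\max_j\max\{\|\rho(x^j)-q\|,\ \varphi(x^j;u^j)\},\qquad g=\operatorname{dist}\Big(\big(q,\textstyle\sum_j\lambda_ju^j\big),Z\Big).$$
The distance is the maximum of total variation distance and the sup norm. Since $f=0$ implies $g=0$, we have $g\le Cf^c$ for constants depending only on $\rho$. Put $\omega=C(3n\tau)^c$, and choose $\tau$ inverse polynomial in $1/\zeta$ with $2n(\omega+2\tau)\le\zeta$.

By standard concentration bounds, $O(|S|\tau^{-3}(|O|+\log(2|S|/\xi)))$ samples ensure that, with probability at least $1-\xi$, $\|\hat q_s-q_s\|\le\tau$ at all heavy states. Assume this event.

The linear program has polynomial size. It is feasible: take an exact simulacrum, put $\lambda_s$ on a grid point within $\tau$ of its policy at $s$, and apply (1).

For any feasible solution and heavy $s$, the game $r_s(\theta)$ is a convex combination of games $u^j\in U$ with profiles $x^j$ satisfying $\varphi(x^j;u^j)\le2n\tau$ and $\|\rho(x^j)-q_s\|\le3\tau$. At most $M$ terms are needed. So $(q_s,r_s(\theta))$ is within $\omega$ of some $(q',u')\in Z$.

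Choose $x\in F_{q'}$ with $\varphi(x;u')\le\Gamma$, and a grid point $\tilde x$ within $\tau$ of $x$. Then
$$\|\rho(\tilde x)-\hat q_s\|\le\omega+2\tau\le\zeta/2,\qquad\varphi(\tilde x;r_s(\theta))\le\Gamma+2n(\omega+\tau).$$
Step 3 does at least as well as $\tilde x$. The states that are not heavy have total mass at most $\tau$. The output therefore has exploitability at most $\Gamma+2n\omega+3n\tau\le\Gamma+\zeta$, and signal error at most $\zeta/2+2\tau\le\zeta$.

**Part 2.** Fix a rational $\varepsilon'\in(\varepsilon,\Gamma)$. There are $q$ and $u^1,\dots,u^k\in R_q$ whose average $\bar u$ satisfies $\min_{x\in F_q}\varphi(x;\bar u)>\varepsilon'$. Equal weights suffice by (1), since repetitions are allowed. By transfer, we may take $q$ algebraic. The compact set $\{x:\varphi(x;\bar u)\le\varepsilon'\}$ misses $F_q$, so for some $\beta>0$,
$$\varphi(x;\bar u)+\beta\|\rho(x)-q\|\ge\varepsilon'\qquad\text{for all }x\in X.\tag{3}$$
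Choose rational $\tau,\sigma>0$ with $2n\big(2\tau+\sqrt{n|A|\sigma}\big)<(\varepsilon'-\varepsilon)/2$. Choose rational games $\tilde u^j$ within $\tau$ of $u^j$.

Given a Label Cover instance with soundness $\sigma$, create a state $(v,w,f)$ for every edge $(v,w)$ and every function $f:\Sigma'\to\{1,\dots,k\}$. States are equally likely, and all have signal law $q$. The parameters are label distributions $\nu_v\in\Delta(\Sigma)$ and $\nu_w\in\Delta(\Sigma')$, together with the stage games $r_{v,w,f}\in U$. The polytope $\Theta$ requires that $p_{vw}$ push $\nu_v$ forward to $\nu_w$ on each edge, and that
$$\Big\|r_{v,w,f}-\sum_l\nu_w(l)\tilde u^{f(l)}\Big\|_\infty\le\tau.$$

If a labeling satisfies every edge, use point masses on its labels and set $r_{v,w,f}=u^{f(l_w)}\in R_q$. This gives an exact simulacrum.

Suppose instead that every labeling satisfies at most a $\sigma$ fraction of the edges, and take any $\theta\in\Theta$. Drawing labels independently from the distributions $\nu$ satisfies an edge $(v,w)$ with probability $\sum_l\nu_w(l)^2$. The average of this quantity over edges is thus at most $\sigma$.

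For uniform $f$, each coordinate of $\sum_l\nu_w(l)u^{f(l)}$ has mean equal to that coordinate of $\bar u$, and variance at most $\sum_l\nu_w(l)^2$. By Jensen's inequality,
$$\mathbb E_s\|r_s-\bar u\|_\infty\le2\tau+\sqrt{n|A|\sigma}.$$
By (1) and (3), every policy has exploitability plus $\beta$ times signal error greater than $(\varepsilon+\varepsilon')/2$. Hence no $(\varepsilon,\delta)$-simulacrum exists for $\delta=(\varepsilon'-\varepsilon)/(2\beta)$. ∎

#### Proof of Theorem 4.2

If $\rho$ is blind, then $F_q=X$, and $\Gamma=0$ by Nash's theorem. For the upper bound, (1) gives $\varphi(x;u)\le2n\eta$ for all $x\in F_q$ and $u\in R_q$. Convexity extends this to $\operatorname{conv}R_q$.

For the lower bound, suppose that $\rho$ is not blind and $\eta>0$.

**Step 1: every fiber is far from some pure profile.** Choose a signal $o$ whose probability ranges over pure profiles from $m_0$ to $m_1>m_0$. If $q(o)\le(m_0+m_1)/2$, let $b$ attain $m_1$. Every $y\in F_q$ satisfies $q(o)\ge y(b)m_1+(1-y(b))m_0$, and so
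$$y(b)\le1/2\qquad\text{for all }y\in F_q.\tag{4}$$
Otherwise, a profile $b$ attaining $m_0$ gives the same conclusion.

**Step 2: one player.** Take two distinct confusable strategies, and normalize the positive and negative parts of their difference. This gives strategies $z,z'$ with disjoint supports in a common fiber $F_q$. Take $b$ from (4). The indicator payoffs of $\operatorname{supp}z\cup\{b\}$ and of $\operatorname{supp}z'\cup\{b\}$ belong to $R_q$. Their average pays $1$ at $b$ and at most $1/2$ elsewhere, so $\Gamma\ge1/4$. From now on, let $n\ge2$.

**Step 3: averaging indifference into strict preference.** For $b\in A$ and functions $\psi_i:A_{-i}\to[-1,1]$, let $G(b,\psi)\in U$ pay player $i$ the amount $(1+\psi_i)/2$ for $b_i$ and $(1-\psi_i)/2$ for any other action. Her regret at $y$ is at least
$$\psi_i(y_{-i})\,(1-y_i(b_i)).\tag{5}$$
If $\psi_i(x_{-i})=0$ for all $i$, then $x$ is an equilibrium.

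Let $x,x'\in F_q$ and $d_i=\|x_{-i}-x'_{-i}\|$. Choose $T_i\subseteq A_{-i}$ with $x'_{-i}(T_i)-x_{-i}(T_i)=d_i$, and put
$$\psi_i=\mathbf 1_{T_i}-x_{-i}(T_i),\qquad\psi'_i=x'_{-i}(T_i)-\mathbf 1_{T_i}.$$
Then $G(b,\psi)$ and $G(b,\psi')$ belong to $R_q$. In their average, the function of player $i$ is the constant $d_i/2$. With $b$ from (4), every $y\in F_q$ has $\sum_i(1-y_i(b_i))\ge1-y(b)\ge1/2$. Therefore
$$\Gamma\ge\tfrac14\min_i\|x_{-i}-x'_{-i}\|\qquad\text{whenever }\rho(x)=\rho(x').\tag{6}$$

**Step 4: spreading the ambiguity to two players.** Suppose that $\Gamma<\eta/24$, and take $x,x'\in F_q$ at distance $\eta$. Since $\eta\le\|x_1-x'_1\|+d_1\le d_2+d_1$, we may assume $d_2\ge\eta/2$. Choose $c\in A$ with $x_1(c_1),x_2(c_2)\le1/2$.

Keep $\psi_2,\psi'_2$ from Step 3. Set $\psi_1=\mathbf 1\{a_2=c_2\}-x_2(c_2)$, and set all remaining functions to zero. Both $G(c,\psi)$ and $G(c,\psi')$ belong to $R_q$. So some $y\in F_q$ has exploitability less than $\eta/24$ in their average.

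By (5), $(\eta/4)(1-y_2(c_2))<\eta/24$, so $y_2(c_2)>5/6$. The averaged function of player 1 then exceeds $1/6$ at $y_{-1}$. Since $\eta\le1$, (5) gives $y_1(c_1)>3/4$. Thus $x$ and $y$ differ by more than $1/4$ in each of the first two strategies. Applying (6) to this pair gives $\Gamma>1/16$, a contradiction. ∎

#### Proof of Corollary 4.3

If $\rho$ is identifying, each $R_q$ is a polytope. If it is blind, $R_q=U$. Convexity of every $R_q$ implies $\Gamma=0$, which by Theorem 4.2 implies that $\rho$ is identifying or blind.

Theorem 4.1 supplies the learner when $\Gamma=0$. When $\Gamma>0$, a learner for sufficiently small $\zeta$ would decide the gap problem of Theorem 4.1 in randomized polynomial time. We simulate samples from the fixed algebraic law $q$ to exponentially small error, run the learner for its time bound, and check its output. ∎

#### Proof of Proposition 5.1

None of the four observation functions is identifying or blind.

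**Multisets and totals.** The law of the multiset determines the polynomial $\prod_i\sum_ax_i(a)z_a$. By unique factorization, each fiber has at most $n!$ points. The law of the total determines $\prod_i\sum_ax_i(a)z^a$, which has finitely many factorizations into $n$ polynomials equal to $1$ at $z=1$. So both functions have finite fibers.

Suppose that a signal is produced by exactly the pure profiles in a set $P$, and that every unilateral deviation leaves $P$. The fiber of the point mass on that signal is then $P$. For $p\in P$, pay every player $\mathbf 1\{a=p\text{ or }a\notin P\}$. This game has equilibrium $p$. In the average of these games, each point of $P$ has exploitability $n(1-1/|P|)$. A multiset of $n$ distinct actions gives $|P|=n!$, and the total $1$ gives $|P|=n$.

For multisets, any convex combination of games in $R_q$ puts weight at least $1/n!$ on games that share an equilibrium in $F_q$. By convexity, that profile has exploitability at most $n(1-1/n!)$.

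**Winning bids.** Let players 1 and 2 use only the bids $0$ and $1$, and let all others bid $0$. The curve $x_1(0)x_2(0)=1/2$ lies in one fiber and meets each slice at most once, so this fiber is wild. Applying (6) to the pure profiles $(1,0,\dots,0)$ and $(0,1,0,\dots,0)$ gives $\Gamma\ge1/4$.

**Hidden players.** A fiber fixes the visible strategies and leaves the hidden ones free. It is tame exactly when $n=m=2$. Solving the induced game among the hidden players gives $\Gamma\le k$.

For the lower bound, take the fiber in which all visible players use action $0$, and fix a hidden player $j$. For each $h\in\{1,\dots,m-1\}$, pay player $j$ the amount $\mathbf 1\{a_j\in\{0,h\}\}$. Pay each visible player $i$ the amount $\mathbf 1\{a_i\ne0,\ a_j\ne h\}$, and pay everyone else zero. This game has an equilibrium in the fiber, with $a_j=h$.

In the average over $h$, a point $x$ of the fiber with $t=1-x_j(0)$ has exploitability
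$$t\,\frac{m-2}{m-1}+k\Big(1-\frac t{m-1}\Big),$$
which is at least $k$ when $m\ge k+2$. ∎

### 6.3 Related Work

**Inverse Game Theory.** Goktas et al. (2024) introduce simulacra and emphasize the convexity of the set of inverse equilibria. Corollary 4.3 determines when that convexity survives lossy observation. Barbara et al. (2026) give minimax rates for estimating feasible payoff sets from observed actions, and Feik et al. (2026) minimize a convex exploitability loss over observed profiles in contextual games.

Hardness is known for particular kinds of missing information, including unknown game structure (Kuleshov and Schrijvers, 2015), possible equilibrium actions in incompletely specified games (Brill et al., 2016), and noisy inverse optimization (Aswani et al., 2018). Bergerault et al. (2026) prove hardness results for bounding the exploitability of imitation. To our knowledge, no earlier work classifies observation functions.

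**Constraints over the Reals.** Bodirsky et al. (2012) show that adding a semialgebraic relation to linear programming gives NP-hardness when rational points witness a failure of essential convexity. Miltzow and Schmiermann (2021) derive $\exists\mathbb R$-hardness from suitably curved constraints. These results suggest the three classes in Theorem 3.1, but do not say which one a given observation function produces. The standard $\exists\mathbb R$-completeness results for equilibria use three players and growing action sets (Schaefer and Štefankovič, 2017), whereas our action sets are fixed. Parameterizing equilibria by payoff shifts, as in Lemma 6.2, goes back to Kohlberg and Mertens (1986).

**Optimal Relaxations.** Theorem 4.1 combines established tools. The linear program uses the convex hull formulation of Balas (1998), and Udell and Boyd (2014) study convexification of separable problems. The reduction encodes a two-prover game in a polytope, as do Feige and Lovász (1992) and Bellare and Rogaway (1995), and applies the long code of Bellare et al. (1998). Turning the failure of a relaxation into matching hardness follows Raghavendra (2008) and Kumar et al. (2009). The arguments specific to games are those of Theorems 3.1 and 4.2, which show that the obstruction is present for every observation function that is neither identifying nor blind, and determine its kind and size.
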